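\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb,fullpage}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{exa}[theorem]{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A Dichotomy for Spectral Distributions of Patterned Random Matrices of Bounded Multiplicity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Fill an $N\times N$ real symmetric matrix with iid random variables of mean $0$, variance $1$ and finite higher moments, repeated in an arbitrary pattern in which no variable occurs more than $\Delta$ times in a row. We prove that for fixed $\Delta$, every limiting spectral distribution of such matrices, scaled by $N^{-1/2}$, either is supported in $[-4\sqrt\Delta,4\sqrt\Delta]$ or has tails bounded above and below by Gaussian ones. The second case occurs exactly when some pairing with three mutually crossing pairs contributes to the moments. Equivalently, along a subsequence, a positive proportion of the pattern is circulant over a structure which satisfies the abelian group axioms up to bounded errors. Thus the circulant structure behind the Gaussian tails of periodic ensembles is, in a coarse form, the only source of unbounded support in this class. The proof combines a theorem of Gowers and Long on Latin squares with a new polynomial growth theorem for finite coarse abelian groups.
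\end{abstract}

\maketitle

\section{Introduction}

By Wigner's theorem, the eigenvalues of a large symmetric matrix with independent entries follow the semicircle law. Once entries are forced to repeat, other laws appear, and a large literature is devoted to finding them. Its common language is that of link functions, due to Bose and Sen \cite{BS}. We write $[N]=\{0,\ldots,N-1\}$.

\begin{defi}\label{def:link}
A \textbf{link function} of size $N$ is a function $L$, defined on a symmetric subset of $[N]^2$, with $L(i,j)=L(j,i)$. The points of its domain are \textbf{cells} and its values are \textbf{labels}. It has \textbf{multiplicity} at most $\Delta$ if no label occurs more than $\Delta$ times in one row. The associated \textbf{patterned ensemble} has entry $X_{L(i,j)}$ in each cell $(i,j)$ and $0$ elsewhere. Here the $X_z$ are independent copies of a fixed real random variable with mean $0$, variance $1$ and finite higher moments.
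\end{defi}

Bounded multiplicity is the Property B of \cite{BS}, the standard hypothesis of the subject. It holds for Wigner, Toeplitz, Hankel, circulant and block circulant matrices.

The classical examples show a sharp contrast. The Wigner limit is compactly supported. The symmetric circulant limit is Gaussian \cite{BM}, and the Toeplitz and Hankel limits have unbounded support \cite{BDJ,HM}. Kolo\u{g}lu, Kopp and Miller \cite{KKM} found that the $k$-block circulant limit is the eigenvalue distribution of the $k\times k$ GUE. Van Peski \cite{VP} extended this to all ensembles with independent $k$-periodic wrapped diagonals: the limit is always the eigenvalue distribution of a $k\times k$ Gaussian matrix. All of these periodic limits therefore have Gaussian tails, however close to the semicircle they may be.

Much less is known about a general link function. Every limit is sub-Gaussian \cite{BS}, and there are sufficient conditions for a semicircular or free limit \cite{BB,BBvH}. Banerjee and Talukdar \cite{BT} recently took up the question of whether using only $O(N)$ independent variables forces unbounded support. They built such matrices with spectral distributions arbitrarily close to the semicircle, and they attribute the unbounded support of the classical examples to the arrangement of the repetitions. One would like to know which arrangements are responsible, and whether anything lies between compact support and Gaussian tails. Can a pattern produce tails like $e^{-t^3}$, or a bounded but very large support?

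In this paper we answer these questions for all link functions of bounded multiplicity. Theorem \ref{thm:main} shows that nothing lies between: a limit with any mass outside $[-4\sqrt\Delta,4\sqrt\Delta]$ has Gaussian tails, and this happens precisely when the pattern has a dense part which is circulant in a coarse sense. This may be read as a converse to \cite{KKM,VP}, where circulant structure is the hypothesis. For the ensembles of \cite{VP}, with the period and the pattern now allowed to vary arbitrarily with $N$, the only alternative to Gaussian tails is the semicircle law (Corollary \ref{cor:periodic}).

Moment computations for the classical patterns count solutions of linear equations. For an arbitrary pattern no such equations are given, and they have to be found. Our starting point is the theorem of Gowers and Long \cite{GL} that a Latin square with many repeated $2\times2$ subarrays partly resembles the multiplication table of a metric group. We extract commutativity from the moments, and we then control the errors which build up when a long sum is reordered. The second step rests on Theorem \ref{thm:growth}, which is independent of random matrices.

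\section{Preliminaries and main theorem}

Throughout, $L_N$ is a link function of size $N$ and multiplicity at most $\Delta$, where $\Delta$ is fixed and $N$ runs through an infinite set of integers. The associated ensemble is $M_N$.

\begin{defi}
The \textbf{empirical spectral measure} $\nu_N$ puts mass $1/N$ at each eigenvalue of $M_N/\sqrt N$. The \textbf{eigenvalue distribution} is $\mu_N=\E\,\nu_N$. If $\mu_N\to\mu$ weakly, we call $\mu$ the \textbf{limit law} of the sequence.
\end{defi}

The second moment of $\mu_N$ is at most $1$, so every sequence has a subsequence with a limit law. If $\nu_N$ converges to a deterministic measure almost surely or in probability, that measure is the limit law.

\begin{defi}
A \textbf{pairing} $\pi$ is a partition of $\{1,\ldots,2p\}$ into pairs. Two pairs $\{r<r'\}$ and $\{s<s'\}$ with $r<s$ \textbf{cross} if $s<r'<s'$. A \textbf{triple crossing} consists of three pairs, any two of which cross.

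A closed walk is a sequence $i_0,i_1,\ldots,i_{2p}=i_0$ whose \textbf{steps} $(i_{r-1},i_r)$ are cells. It \textbf{conforms to} $\pi$ if paired steps have equal labels. We put
\[
\theta_N(\pi)=N^{-p-1}\,\#\{\text{closed walks conforming to }\pi\}.
\]
\end{defi}

The $2p$th moment of $\mu_N$ is asymptotically $\sum_\pi\theta_N(\pi)$. The smallest triple crossing has label sequence $abcabc$. This is the Thomsen figure of web geometry, whose closure characterizes abelian group tables among Latin squares, and so it is natural to look for abelian structure. What we find is the following finite version of a coarse group, in the sense of \cite{LV}.

\begin{defi}\label{def:coarse}
A \textbf{$K$-coarse abelian group} is a finite set $\Gamma$ with a binary operation $+$, a unary operation $-$, an element $0$, and a graph on $\Gamma$ of maximum degree less than $K$. Its graph distance $d_0$, which may be infinite, must satisfy the following for all $x,y,z\in\Gamma$.
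\begin{enumerate}
\item Each of the pairs
\begin{equation}\label{eq:axioms}
\big((x+y)+z,\ x+(y+z)\big),\quad (x+y,\ y+x),\quad (x+0,\ x),\quad (x+(-x),\ 0)
\end{equation}
is at distance at most $1$.
\item $d_0(x+z,y+z)\le 3d_0(x,y)$.
\end{enumerate}
\end{defi}

\begin{defi}\label{def:part}
A link function $L$ of size $N$ has a \textbf{$K$-circulant part} if there exist a set $T$ of at least $N^2/K$ cells carrying at most $KN$ labels, a $K$-coarse abelian group $\Gamma$, and maps $\alpha,\beta,\gamma$ to $\Gamma$ from the rows, columns and labels met by $T$, such that $\alpha$ is injective and
\[
d_0\big(\alpha(i),\ \gamma(L(i,j))+\beta(j)\big)\le1\qquad\text{for all }(i,j)\in T.
\]
\end{defi}

\begin{exa}
A finite abelian group, with the empty graph, is a coarse abelian group. For a symmetric Toeplitz matrix one may take $T$ to be the lower triangle and $\Gamma=\Z/N\Z$. The condition then says that the label of $(i,j)$ determines $i-j$.
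\end{exa}

\begin{theorem}\label{thm:main}
Let $(L_N)$ have multiplicity at most $\Delta$ and limit law $\mu$. The following are equivalent.
\begin{enumerate}
\item The support of $\mu$ is not contained in $[-4\sqrt\Delta,4\sqrt\Delta]$.
\item $\limsup_N\theta_N(\pi)>0$ for some pairing $\pi$ with a triple crossing.
\item For some $K$, infinitely many $L_N$ have a $K$-circulant part.
\item There is a constant $C$ such that
\[
e^{-Ct^2}\le\mu(|x|>t)\le2e^{-t^2/(2\Delta)}\qquad\text{for all }t\ge1.
\]
\end{enumerate}
\end{theorem}

The implications (2)$\Rightarrow$(3) and (3)$\Rightarrow$(4) rest on the next two theorems, respectively.

\begin{theorem}\label{thm:structure}
Let $\pi$ have a triple crossing and let $\varepsilon>0$. There is $K=K(\pi,\Delta,\varepsilon)$ such that every link function of size $N\ge K$ and multiplicity at most $\Delta$ with $\theta_N(\pi)\ge\varepsilon$ has a $K$-circulant part.
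\end{theorem}

\begin{theorem}\label{thm:growth}
For each $K$ there is $C$ such that every ball of radius $r\ge1$ in a $K$-coarse abelian group has at most $Cr^C$ elements.
\end{theorem}

We record two consequences. Let $n_z$ be the number of cells with label $z$.

\begin{cor}\label{cor:periodic}
Suppose that $L_N$ is defined on all of $[N]^2$, that $L_N(i,j)=L_N(i',j')$ implies $i-j\equiv\pm(i'-j')\pmod N$, and that $(L_N)$ has limit law $\mu$. If $N^{-3}\sum_zn_z^2\to0$, then $\mu$ is the semicircle law. Otherwise $\mu$ satisfies (4) of Theorem \ref{thm:main} with $\Delta=2$.
\end{cor}

The hypothesis on $L_N$ holds for the periodic ensembles of \cite{VP}, whatever the period.

\begin{cor}\label{cor:norm}
Suppose that the $X_z$ are Gaussian, that $(L_N)$ has multiplicity at most $\Delta$, and that $\liminf_N\theta_N(\pi)>0$ for some $\pi$ with a triple crossing. Then there are $c,C>0$ such that $c\sqrt{N\log N}\le\|M_N\|\le C\sqrt{N\log N}$ with probability tending to $1$.
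\end{cor}

\begin{remark}
The implication (2)$\Rightarrow$(1) is not a formal property of sums over pairings. For $0<q<1$, the $q$-Gaussian law \cite{BoSp} gives every pairing the positive weight $q^{\#\text{crossings}}$, and its support has radius $2/\sqrt{1-q}$. By Theorem \ref{thm:main}, it is not a limit law of multiplicity at most $\Delta$ when $1-\frac1{4\Delta}<q<1$.
\end{remark}

Two crossing pairs are not enough in (2), even for patterns with only $O(N)$ labels.

\begin{exa}\label{ex:two}
Let $H$ be the Heisenberg group of order $N=q^3$, with $q$ an odd prime, and index rows and columns by $H$. For each unordered pair $\{x,y\}$, toss a fair coin to choose between the labels $(\text{left},\{yx^{-1},xy^{-1}\})$ and $(\text{right},\{x^{-1}y,y^{-1}x\})$. The multiplicity is at most $2$, and there are at most $2N$ labels.

A walk conforming to $\pi$ is described by its starting point, one group element and one side for each pair, and one exponent $\pm1$ for each step. In a triple crossing, two of the pairs act on the same side; call their elements $g$ and $h$. With everything except $g$ fixed, the walk closes only if $g^{\pm1}wg^{\pm1}$ takes a prescribed value, where $w$ is a word containing $h^{\pm1}$ exactly once. If the two exponents agree there is one solution, since squaring is a bijection of $H$. If they differ, the number of solutions is at most the order of the centralizer of $w$, whose average over $h$ is at most $2N/q$. Hence $\theta_N(\pi)\to0$ for every outcome of the coins, and every limit law is supported in $[-4\sqrt2,4\sqrt2]$.

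On the other hand, the walk $x,gx,gxh,xh,x$ has label sequence $abab$ with probability at least $1/16$ when its four vertices are distinct. For suitable outcomes of the coins we thus obtain a compactly supported limit law with variance $1$ and fourth moment at least $2+1/16$. It is not semicircular.
\end{exa}

\section{Proof of Theorem \ref{thm:main}}

We begin with the standard moment estimates. Sections \ref{sec:latin} and \ref{sec:group} prove Theorem \ref{thm:structure}, Section \ref{sec:growth} proves Theorem \ref{thm:growth}, and Section \ref{sec:tails} returns to the eigenvalues.

\begin{lemma}\label{lem:moments}
Let $\pi$ range over the pairings of $\{1,\ldots,2p\}$.
\begin{enumerate}
\item We have $\theta_N(\pi)\le\Delta^p$. The odd moments of $\mu_N$ tend to $0$, and its $2p$th moment is $\sum_\pi\theta_N(\pi)+o(1)$. For Gaussian $X_z$ there are no error terms.
\item Suppose that a pair $e$ of $\pi$ crosses another pair, and let $Z$ be a set of labels. At most $\Delta^pN^{p-2}\sum_{z\in Z}n_z^2$ conforming walks have their label on $e$ in $Z$.
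\end{enumerate}
\end{lemma}

\begin{proof}
Part (1) is the usual count \cite{BS}. Reveal a walk one vertex at a time. There are $N$ choices for the start, at most $N$ for a step with a new label, and at most $\Delta$ for a step with a prescribed label. This bounds $\theta_N(\pi)$. It also shows that the walks of a given length with $\ell$ distinct labels number $O(N^{\ell+1})$. In the expansion of $\E\operatorname{Tr}M_N^m$ every label must occur at least twice, so only walks in which each label occurs exactly twice survive division by $N^{1+m/2}$. The Gaussian statement is Wick's formula.

For (2), first choose the two steps of $e$. The rest of the walk consists of two arcs with known endpoints, and the first arc contains exactly one step of a pair $e'$ crossing $e$. Reveal that arc from both ends towards this step, whose label is then determined at no cost. Then reveal the second arc. Only the $p-2$ pairs other than $e$ and $e'$ contribute a factor $N$.
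\end{proof}

\subsection{From a triple crossing to a Latin square}\label{sec:latin}

Assume the hypotheses of Theorem \ref{thm:structure}. In this subsection and the next, $c$ and $C$ denote positive constants depending only on $\pi,\Delta,\varepsilon$, which may change from line to line.

A set of cells is a \textbf{partial Latin square} if no label occurs twice in one of its rows or columns. An \textbf{octahedron} in it consists of two families of cells $(x_i,y_j)_{i,j\in\{1,2\}}$ and $(x_i',y_j')_{i,j\in\{1,2\}}$ with $L(x_i,y_j)=L(x_i',y_j')$. Degeneracies are allowed. The next lemma finds a partial Latin square in which every dense subset contains a large piece together with its transpose.

\begin{lemma}\label{lem:latin}
There is a partial Latin square $T_1$ with at least $cN^2$ cells, at most $CN$ labels and at least $cN^5$ octahedra, which has the following property. If $T'\subset T_1$ and $|T'|\ge\kappa N^2$, then there are a set $B\subset[N]^2$ with $|B|\ge c\kappa^2N^2$ and maps $u\mapsto x_u$, $u\mapsto\tilde y_u$, $t\mapsto y_t$, $t\mapsto\tilde x_t$, each injective on the corresponding projection of $B$, such that
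\begin{equation}\label{eq:transpose}
(x_u,y_t)\in T',\quad(\tilde x_t,\tilde y_u)\in T',\quad L(x_u,y_t)=L(\tilde x_t,\tilde y_u)\qquad\text{for all }(u,t)\in B.
\end{equation}
\end{lemma}

\begin{proof}
Let $e_1,\ldots,e_6$ be the steps of the triple crossing in cyclic order, so that $e_i$ is paired with $e_{i+3}$. We thin out the conforming walks in three stages.

First, the labels with $n_z<\eta N$ have $\sum n_z^2\le\eta N^3$. Take $\eta=\varepsilon/(2\Delta^p)$. By Lemma \ref{lem:moments}(2), at least half of the walks remain when we require the label of $e_1$ to have $n_z\ge\eta N$. There are at most $N/\eta$ such labels.

Second, give each label an independent uniform \emph{code} in $[N]$. Put $\Delta'=8p(\Delta+1)$, and call a cell light if its code occurs at most $\Delta'$ times in its row and at most $\Delta'$ times in its column. Each of these two counts has mean at most $\Delta+1$. By Markov's inequality, all steps of a given walk are light with probability at least $1/2$. Fix codes for which this holds for at least half of the walks, and keep those walks.

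Third, by K\"onig's theorem, the light cells with a given code split into $\Delta'$ matchings between rows and columns, which we number. By the pigeonhole principle we may prescribe the number of the matching at each of the $2p$ steps, and the code on each of the $p-3$ pairs outside the triple crossing. This leaves a family $W$ of at least $cN^4$ walks. Within $W$, either endpoint of a step, together with its code, determines the other endpoint.

For a walk in $W$, write $e_1=(x,y)$ and $e_4=(u,t)$, with common label $z$. Let $v$ and $w$ be the final vertices of $e_2$ and $e_5$. Let $\xi$ be the code on $e_2,e_5$, and $\zeta$ the code on $e_3,e_6$. Following the walk through the steps with prescribed codes, we see that within $W$ any two entries of each of the triples
\begin{equation}\label{eq:triples}
(x,y,z),\quad(y,\xi,v),\quad(v,\zeta,u),\quad(u,t,z),\quad(t,\xi,w),\quad(w,\zeta,x)
\end{equation}
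determine the third. The whole walk is determined by each of $(x,y,\xi,\zeta)$, $(u,t,\xi,\zeta)$ and $(u,t,v,w)$. Moreover:
\begin{itemize}
\item[(A)] for fixed $(v,w)$, the vertices $u$ and $x$ determine each other, as do $t$ and $y$;
\item[(B)] for fixed $(\xi,\zeta)$, the vertices $u$ and $y$ determine each other, as do $t$ and $x$.
\end{itemize}

Let $T_1$ consist of the cells which are the step $e_1$ of at least $|W|/(2N^2)$ walks in $W$. It is a partial Latin square with at most $N/\eta$ labels. At least half of the walks have $e_1\in T_1$, and each cell accounts for at most $N^2$ walks, so $|T_1|\ge cN^2$.

Identify the walks with $e_1\in T_1$ with their triples $(u,t,P)$, where $P=(\xi,\zeta)\in[N]^2$. Three applications of Cauchy--Schwarz give at least $cN^8$ tuples $(u,u',t,t',P,P')$ for which all eight resulting triples are such walks. By (B), their eight steps $e_1$ form an octahedron. By \eqref{eq:triples}, the tuple is determined by the octahedron, the vertex $u$, and the vertices $v$ of the two walks $(u,t,P)$ and $(u,t,P')$. Hence there are at least $cN^5$ octahedra.

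Finally, at least $c\kappa N^4$ walks have $e_1\in T'$. By Cauchy--Schwarz, at least $c\kappa^2N^6$ ordered pairs of them share $(u,t)$. Prescribe the most common value of $(v,w)$ for the first walk together with $(\xi,\zeta)$ for the second. At least $c\kappa^2N^2$ pairs remain, and they have distinct values of $(u,t)$. Let $B$ be the set of these values. Applying (A) to the first walk and (B) to the second gives \eqref{eq:transpose}.
\end{proof}

\subsection{Construction of the coarse group}\label{sec:group}

We need two known results. The first is \cite[Theorem 1.9]{GL}, with the metric multiplied by $b$. The second is the graph lemma underlying the Balog--Szemer\'edi--Gowers theorem \cite[Corollary 6.20]{TV}.

\begin{prop}[Gowers--Long]\label{prop:GL}
Let a partial Latin square on $n$ rows, $n$ columns and $n$ labels have at least $\epsilon n^5$ octahedra, and let $b$ be a positive integer. Then there are a subset of at least $c(\epsilon,b)n^2$ cells, a group $G$ with a bi-invariant metric $d_G$ (possibly taking the value $\infty$), and maps $\phi,\psi,\omega$ from the rows, columns and labels to $G$ with the following properties. Each map sends distinct elements to points at distance at least $b$, and $d_G(\phi(x)\psi(y),\omega(z))\le1$ whenever $(x,y)$ belongs to the subset and has label $z$.
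\end{prop}

\begin{prop}\label{prop:paths}
Let a bipartite graph have at most $n$ vertices on each side and at least $\epsilon n^2$ edges. Then there are subsets of the two sides, each of size at least $c(\epsilon)n$, such that every vertex of one is joined to every vertex of the other by at least $c(\epsilon)n^2$ walks of length three.
\end{prop}

Apply Proposition \ref{prop:GL} to $T_1$, adding unused rows, columns and labels if necessary, and call the resulting subset $T_2$. We identify rows, columns and labels with their images in $G$.

Write $g\approx h$ if $d_G(g,h)$ is at most an \emph{absolute} constant, depending on none of $b,\pi,\Delta,\varepsilon,N$. Only finitely many such constants occur below, and we fix $b$ much larger than all of them. Thus two points of a $b$-separated set which satisfy $g\approx h$ are equal. By bi-invariance, $\approx$ is compatible with products and inverses.

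Call a subset of $G$ \textbf{small} if it is covered by $CN$ balls of absolute radius, and \textbf{tiny} if it is covered by $C$ such balls. The product of two tiny sets is tiny. We use two packing principles, the second of which is Ruzsa's covering argument.
\begin{itemize}
\item[(P1)] Consider a map to $G$ from a set of at most $CN^k$ tuples. If every element of a set $E$ is $\approx$ the images of at least $cN^{k-1}$ tuples, then $E$ is small. Indeed, points of $E$ separated by a suitable absolute distance use disjoint sets of tuples, so a maximal family of them has at most $CN$ members.
\item[(P2)] Let $(E_w)$ be a family of $b$-separated subsets of one small set, each of size at least $cN$. Then there are $w_1,\ldots,w_r$, with $r\le C$, such that every $E_w$ has a point which is $\approx$ a point of some $E_{w_i}$. Indeed, each $E_w$ meets at least $cN$ of the covering balls. Take a maximal subfamily whose members meet disjoint collections of balls.
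\end{itemize}

Discard the rare labels of $T_2$, so that each remaining label has at least $cN$ cells and at least $cN^2$ cells remain. Join a label $z$ to a row $x$ if some remaining cell $(x,y)$ has label $z$, and mark this edge by $y\approx x^{-1}z$. Proposition \ref{prop:paths} gives a set $Z$ of at least $cN$ labels, any two of which are joined by at least $cN^5$ walks of length six. The marks along such a walk from $z$ to $z'$ satisfy
\[
z^{-1}z'\approx y_1^{-1}y_2y_3^{-1}y_4y_5^{-1}y_6 .
\]
Given $z$, the marks determine the walk. By (P1), $Z^{-1}Z$ is small.

Now apply Lemma \ref{lem:latin} to the set $T'$ of cells of $T_2$ with label in $Z$. We get $|B|\ge cN^2$ and labels $z_{ut}\in Z$ with
\begin{equation}\label{eq:twoways}
d_G(x_uy_t,z_{ut})\le1,\qquad d_G(\tilde x_t\tilde y_u,z_{ut})\le1\qquad\text{for }(u,t)\in B.
\end{equation}
View $B$ as a bipartite graph. By Cauchy--Schwarz there are a constant $c_1\ge c$, a vertex $u_0$, and a set $U$ of at least $c_1N$ vertices $u$, each having at least $c_1N$ common neighbors with $u_0$.

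Let $S$ be the set of $g\in G$ for which there exist $g'\in G$ and at least $c_1N$ pairs $(z,z')\in Z^2$ with
\begin{equation}\label{eq:S}
d_G(gz,z')\le2\quad\text{and}\quad d_G(zg',z')\le2 .
\end{equation}
Given $g$, the two members of such a pair determine each other. For $u\in U$ put $a_u=x_ux_{u_0}^{-1}$. Then $a_u\in S$, by \eqref{eq:twoways} with $g'=\tilde y_{u_0}^{-1}\tilde y_u$ and the pairs $(z_{u_0t},z_{ut})$. So $A=\{a_u:u\in U\}$ is a $b$-separated subset of $S$ of size at least $c_1N$. Also $1\in S$ and $S=S^{-1}$.

Part (1) of the next lemma adapts an argument of Tao \cite{Tao}. Parts (2) and (3) are an analogue, for the set $S$, of P.~M.~Neumann's theorem on commuting probability \cite{Neu}. A metric version for finite groups is due to Eberhard and Shumyatsky \cite[Theorem 5.3]{ES}. We write $g^w=w^{-1}gw$ and $[g,h]=g^{-1}g^h$.

\begin{lemma}\label{lem:S}
\begin{enumerate}
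\item $S^{12}Z$ is small, and hence so is $S^{12}$.
\item The set $\{g^w:w\in S^{12}\}$ is tiny, uniformly in $g\in S^{12}$.
\item The set $\{[g,h]:g,h\in S^2\}$ is tiny.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Fix $z_0\in Z$. Given $g_1,\ldots,g_{12}\in S$ and $z\in Z$, choose a pair $(z_i,z_i')$ as in \eqref{eq:S} for each $g_i$. Then
\[
z_0^{-1}g_1\cdots g_{12}z\approx(z_0^{-1}z_1')(z_1^{-1}z_2')\cdots(z_{12}^{-1}z).
\]
Replace each of the thirteen factors by the center of a ball containing it in a fixed cover of $Z^{-1}Z$. By separation, these centers determine $z_1',z_1,z_2',\ldots$ in turn. We therefore obtain at least $(c_1N)^{12}$ of the at most $CN^{13}$ tuples of centers, and (P1) applies.

(2) Since $(gh)^w=g^wh^w$, it suffices to treat $g\in S$. Let $Z_g$ be the set of first members of the pairs in \eqref{eq:S}, so that $g^z\approx g'$ for $z\in Z_g$. Apply (P2) to the sets $w^{-1}Z_g\subset S^{12}Z$. For each $w$ we get an index $i$ and $z,\hat z\in Z_g$ with $z^{-1}w\approx\hat z^{-1}w_i$. Then
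\[
g^w=(g^z)^{z^{-1}w}\approx(g^{\hat z})^{\hat z^{-1}w_i}=g^{w_i}.
\]

(3) Choose $Q\subset S^3$ with $|Q|\le CN$ such that every element of $S^3$ is $\approx$ an element of $Q$. By (2), the commutators of two elements of $Q$ form a tiny set once either element is fixed. In particular, for each $h\in Q$ we can partition $Q$ into at most $C_0\le C$ classes, on each of which $[\,\cdot\,,h]$ is constant up to $\approx$.

Pick $q_1,\ldots,q_r\in Q$ independently and uniformly. Call $(g,h)\in Q^2$ \emph{regular} if the class of $g$ in the partition for $h$ contains some $q_i$. Since $s(1-s)^r\le1/r$ for $0\le s\le1$, the expected proportion of irregular pairs is at most $C_0/r$. With a suitable $r\le C$ we can thus fix the $q_i$ so that fewer than $|A|^2/4$ pairs are irregular. A regular pair has $[g,h]\approx[q_i,h]$ for some $i$. Hence there is a set $F_1\subset S^{12}$ with $|F_1|\le C$ such that the commutator of every regular pair is $\approx$ an element of $F_1$.

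Now let $g,h\in S^2$ be arbitrary. For $a,a'\in A$ choose $g_1\approx ga$, $g_2\approx a^{-1}$, $h_1\approx ha'$ and $h_2\approx a'^{-1}$ in $Q$. Each of the four maps $(a,a')\mapsto(g_i,h_j)$ is injective, so some $(a,a')$ makes all four pairs regular. We have $[g,h]\approx[g_1g_2,h_1h_2]$. By the identities $[xy,z]=[x,z]^y[y,z]$ and $[x,yz]=[x,z][x,y]^z$, the latter is a product of conjugates of the four $[g_i,h_j]$ by elements of $S^6$. Applying (2) to the elements of $F_1$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:structure}]
Let $\rho$ be an absolute radius such that $CN$ balls of radius $\rho$ cover $S^3$. Let $\Gamma$ be a maximal subset of $S^2$ which contains $1$ and has all pairwise distances greater than $2\rho$. Then $\Gamma$ is finite, and every element of $S^2$ is $\approx$ an element of $\Gamma$.

A tiny set contains at most $C$ points of $\Gamma$. To see this, let $g_1,\ldots,g_k\in\Gamma$ be distinct points in a ball of absolute radius. The $k|A|$ points $g_ia\in S^3$, with $a\in A$, are pairwise more than $2\rho$ apart. So $k|A|\le CN$.

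Apply (P2) to the sets $wA\subset S^5$, for $w\in S^4$. We get $F\subset S^4$ with $|F|\le C$ such that each $w\in S^4$ satisfies $w\approx fa'a^{-1}$ for some $f\in F$ and $a,a'\in A$. For $x,y\in\Gamma$ we may therefore choose elements $x+y$ and $-x$ of $\Gamma$ with
\begin{equation}\label{eq:plus}
x+y\approx f^{-1}xy\ \text{ for some }f\in F,\qquad -x\approx x^{-1}.
\end{equation}
We take $0$ to be the identity of $G$.

Next we choose the cells. Let $B_U$ be the part of $B$ with $u\in U$; it has at least $cN^2$ edges. The edges of $B_U$ at a given vertex $t$ have distinct labels $z_{ut}$, and $\sum_t\deg_{B_U}(t)^2\ge cN^3$. Averaging over the at most $CN$ labels, we find a label $z_*$ and a set $V$ of vertices $t$, meeting at least $cN^2$ edges of $B_U$, such that each $t\in V$ has a neighbor $u(t)\in U$ with $z_{u(t)t}=z_*$. Put
\[
T=\{(x_u,y_t):(u,t)\in B_U,\ t\in V\}.
\]
By \eqref{eq:twoways}, these cells satisfy $z_{ut}z_*^{-1}\approx a_ua_{u(t)}^{-1}\in S^2$. Choose in $\Gamma$
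\[
\alpha(x_u)\approx a_u,\qquad\beta(y_t)\approx a_{u(t)},\qquad\gamma(z)\approx zz_*^{-1}.
\]
Then $\alpha$ is injective, and $\alpha(i)\approx\gamma(L(i,j))\beta(j)$ for $(i,j)\in T$.

It remains to define the graph. Call $(P,P')$ \emph{basic} if it is one of the pairs \eqref{eq:axioms}, or a pair $(\alpha(i),\gamma(L(i,j))+\beta(j))$ with $(i,j)\in T$. For every basic pair, join $P$ to $P'$, and join $P+y$ to $P'+y$ for every $y\in\Gamma$, ignoring loops. For any $z\in\Gamma$, consecutive terms of
\[
(P+y)+z,\quad P+(y+z),\quad P'+(y+z),\quad(P'+y)+z
\]
are equal or adjacent. Hence both conditions of Definition \ref{def:coarse} hold.

By \eqref{eq:plus}, if $x$ and $x'$ are adjacent, then $x'x^{-1}$ is $\approx$ a product of an absolutely bounded number of factors. Each factor is either a conjugate of an element of $F\cup F^{-1}$ by an element of $S^{12}$, or a commutator of two elements of $S^2$. By Lemma \ref{lem:S}, all these quotients lie in one tiny set. So the neighbors of $x$ lie in a tiny set, and there are at most $C$ of them.
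\end{proof}

\subsection{Growth of coarse abelian groups}\label{sec:growth}

In an abelian group, polynomial growth holds because the terms of a sum can be sorted. In a coarse group each rearrangement has a cost, and binary sorting on an alphabet of size $A$ costs about $\log A$ per letter. This just fails to exclude exponential growth. We use the finiteness of $\Gamma$ to lower the cost to $o(\log A)$.

Let $\Gamma$ be a $K$-coarse abelian group, with $K\ge2$. In this subsection the constants in $O(\cdot)$ are absolute, and $C_K$ denotes constants depending only on $K$. Define a metric
\[
d(x,x')=\max\Big(d_0(x,x'),\ \max_{y\in\Gamma}d_0(x+y,x'+y)\Big).
\]
Then $d_0\le d\le3d_0$, and a ball of radius $r$ has at most $K^r$ points. Since $(x+z)+y$ is within $d_0$-distance $1$ of $x+(z+y)$, we have $d(x+z,x'+z)\le d(x,x')+2$. Together with the other axioms, this gives
\begin{equation}\label{eq:lip}
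\begin{aligned}
d(x+y,x'+y')&\le d(x,x')+d(y,y')+O(1),\\
d(x,x')&\le d(x+z,x'+z)+O(1),
\end{aligned}
\end{equation}
and then $d(-x,-x')\le d(x,x')+O(1)$. It is essential that the errors here are additive.

We write $x=y+O(r)$ for $d(x,y)=O(r)$, and $x-y$ for $x+(-y)$. Any fixed identity of abelian groups holds in $\Gamma$ up to $O(1)$. By the second inequality in \eqref{eq:lip}, which we call cancellation, translations are at most $C_K$-to-one.

For a word $w$ over $\Gamma$, define $\Sigma(w)$ by $\Sigma(\emptyset)=0$ and $\Sigma(wx)=\Sigma(w)+x$. Each of the following is proved by adding one letter at a time and using \eqref{eq:lip}.
\begin{itemize}
\item[(a)] If $w$ is an interleaving of $u$ and $v$, then $\Sigma(w)=\Sigma(u)+\Sigma(v)+O(|w|+1)$.
\item[(b)] If $w$ and $w'$ have length $p\ge1$ and $w+w'$ is their letterwise sum, then $\Sigma(w+w')=\Sigma(w)+\Sigma(w')+O(p)$. Also $d(\Sigma(w),\Sigma(w'))\le\sum_id(w_i,w_i')+O(p)$.
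\item[(c)] If $w$ is the concatenation of $u_1,\ldots,u_m$, then $\Sigma(w)=\Sigma(\Sigma(u_1),\ldots,\Sigma(u_m))+O(|w|+m)$.
\end{itemize}
Adding the rows of an array one at a time and using (b), we also get the following.
\begin{itemize}
\item[(d)] The two iterated sums of an $n\times m$ array differ by $O(nm)$.
\end{itemize}
The \textbf{defect} of a word $w$ is the maximum of $d(\Sigma(w),\Sigma(w'))$ over all rearrangements $w'$ of $w$. Extracting letters one at a time with (a) shows that the defect is always $O(|w|^2)$.

Our first tool is a recurrence lemma in the spirit of Khintchine's theorem. Choose absolute constants $r_0$ and $r_1$ such that, for all $x,x',y,y',a\in\Gamma$:
\begin{itemize}
\item $d(y,x+(y-x))\le r_0$;
\item if $d(y,x+a)\le r_0$ and $d(y',x'+a)\le r_0$, then $d(y',y+(x'-x))\le r_1$.
\end{itemize}
For real functions $f,g$ on $\Gamma$ and $s\in\Gamma$, put
\[
\ip fg=\frac1{|\Gamma|}\sum_yf(y)g(y),\qquad
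\Lambda_s(f,g)=\frac1{|\Gamma|}\sum_{y,y':\,d(y',y+s)\le r_1}f(y)g(y').
\]

\begin{lemma}\label{lem:recurrence}
There is a constant $C_K$ with the following property. Let $f,g$ be independent, identically distributed random functions $\Gamma\to[0,1]$, and let $\delta>0$. Then the set $D$ of all $s\in\Gamma$ such that
\[
\mathbb P\big(C_K\Lambda_s(f,g)\ge\ip fg^2-\delta\big)\ge1-\delta
\]
has at least $c|\Gamma|$ elements, where $c>0$ depends only on $K$ and $\delta$.
\end{lemma}

\begin{proof}
Define $(T_xf)(a)=\sum_{y:\,d(y,x+a)\le r_0}f(y)$. The matrix of $T_x$ has entries $0$ and $1$. Its row and column sums are at most $C_K$, and its column sums are at least $1$. Hence $\|T_x\|\le C_K$, and
\begin{equation}\label{eq:dominate}
\ip{T_xf}{T_{x'}g}\le C_K\Lambda_{x'-x}(f,g).
\end{equation}
If $\bar T$ is any average of operators $T_x$, then $f,g\ge fg\ge0$ gives
\begin{equation}\label{eq:positive}
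\ip{\bar Tf}{\bar Tg}\ge\|\bar T(fg)\|^2\ge\ip{\bar T(fg)}{1}^2\ge\ip fg^2 .
\end{equation}

Let $0<\tau<1$. The positive operator $\varphi\mapsto\E\,\ip\varphi ff$ has trace at most $1$. So the projection $\Pi$ onto its eigenspaces with eigenvalue at least $\tau^2$ has rank at most $\tau^{-2}$, and $\E\ip{(1-\Pi)f}{\varphi}^2\le\tau^2\|\varphi\|^2$ for every $\varphi$. By independence of $f$ and $g$, every deterministic operator $Q$ satisfies
\begin{equation}\label{eq:truncate}
\big\|\ip f{Qg}-\ip f{\Pi Q\Pi g}\big\|_{L^2(\mathbb P)}\le2\tau\|Q\|.
\end{equation}

Partition the operators $\Pi T_x^*T_{x'}\Pi$ into classes of diameter at most $\tau$ in operator norm. The number of classes can be bounded in terms of $K$ and $\tau$. Color each ordered pair $(x,x')$ by its class, and put $k=\lceil1/\tau\rceil$. By Ramsey's theorem there is $\ell=\ell(K,\tau)$ such that every sequence of $\ell$ points has a subsequence $x_1,\ldots,x_{2k}$ in which all pairs $(x_i,x_j)$ with $i<j$ have one color.

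Let $\bar T$ and $\bar T'$ be the averages of $T_{x_i}$ over the first and second halves of this subsequence. For a unit vector $\varphi$ in the range of $\Pi$, the numbers $\ip{T_{x_i}\varphi}{T_{x_j}\varphi}$ with $i\ne j$ lie within $\tau$ of each other. Expanding the square gives $\|(\bar T-\bar T')\varphi\|^2\le C_K\tau$. The operator $\Pi T_{x_1}^*T_{x_2}\Pi$ is within $\tau$ of $\Pi\bar T^*\bar T'\Pi$, and therefore within $C_K\sqrt\tau$ of $\Pi\bar T^*\bar T\Pi$. By \eqref{eq:truncate},
\[
\big\|\ip{T_{x_1}f}{T_{x_2}g}-\ip{\bar Tf}{\bar Tg}\big\|_{L^2(\mathbb P)}\le C_K\sqrt\tau .
\]
If $\tau$ is small in terms of $K$ and $\delta$, then Chebyshev's inequality, \eqref{eq:dominate} and \eqref{eq:positive} give $x_2-x_1\in D$.

Applying this to $\ell$ independent uniform points shows that $x'-x\in D$ for at least $\ell^{-2}|\Gamma|^2$ pairs $(x,x')$. Each $s$ arises from at most $C_K|\Gamma|$ pairs.
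\end{proof}

\begin{lemma}\label{lem:short}
For each $n$ there is a set $D\subset\Gamma$ with $|D|\ge c(K,n)|\Gamma|$ such that every word in $D^n$ has defect $O(n)$.
\end{lemma}

\begin{proof}
The idea is to insert the letters into a path one at a time, in any order, with error $O(1)$ for each insertion. In this proof $c$ and $C$ depend only on $K$ and $n$.

Choose an absolute $r_2$ such that $d(y',(x+t)+s)\le r_1$ implies $d(y',x+(t+s))\le r_2$. For $I\subset\{1,\ldots,n\}$, an \emph{$I$-path} consists of points $y_0,\ldots,y_n$ and increments $t_1,\ldots,t_n$ in $\Gamma$ such that
\[
y_j=y_{j-1}+t_j\quad(j\notin I),\qquad d(y_j,y_{j-1}+t_j)\le r_2\quad(j\in I).
\]
Its \emph{displacement} is $y_n-y_0$, which equals $\Sigma(t)+O(n)$.

Fix $I$ and an index $i\notin I$. The \emph{head} and \emph{tail} of an $I$-path are
\[
u=(t_1,\ldots,t_i;\ y_i-y_0),\qquad v=(t_{i+1},\ldots,t_n;\ y_n-y_i).
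\]
In each of these, the last entry is within $O(n)$ of the sum of the others. So there are at most $C|\Gamma|^i$ heads and at most $C|\Gamma|^{n-i}$ tails. Let $f_u$ be the indicator of the set of points $y_i$ of all $I$-paths with head $u$. Define $g_v$ in the same way for tails.

Draw a random function as follows: choose $(I,i)$ uniformly, toss a fair coin, and according to the outcome take $f_u$ for a uniform head $u$ or $g_v$ for a uniform tail $v$. Let $D$ be the set given by Lemma \ref{lem:recurrence} for this distribution, with $\delta$ to be chosen. For every $s\in D$ and every $(I,i)$, all but at most $C\delta|\Gamma|^n$ pairs $(u,v)$ satisfy
\begin{equation}\label{eq:goodpair}
C_K\Lambda_s(f_u,g_v)\ge\ip{f_u}{g_v}^2-\delta .
\end{equation}

Call an $(I\cup\{i\})$-path an \emph{$(i,s)$-successor} of an $I$-path if its increments are the same, except that $t_i$ is replaced by $t_i+s$, and its displacement is the old displacement plus $s+O(1)$. We claim the following. If $s\in D$, if $\mathcal E$ is a set of at least $\lambda|\Gamma|^{n+1}$ $I$-paths with $0<\lambda\le1$, and if $\delta\le c\lambda^2$, then the members of $\mathcal E$ have at least $c\lambda^3|\Gamma|^{n+1}$ distinct $(i,s)$-successors.

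By cancellation, $(u,v,y_i)$ determines a path up to $C$ choices. Hence the sum of $\ip{f_u}{g_v}$ over the pairs $(u,v)$ arising from $\mathcal E$ is at least $c\lambda|\Gamma|^n$. So at least $c\lambda|\Gamma|^n$ of these pairs have $\ip{f_u}{g_v}\ge c\lambda$, and at least half of those satisfy \eqref{eq:goodpair}. This gives at least $c\lambda^3|\Gamma|^{n+1}$ quadruples $(u,v,y,y')$ such that $(u,v)$ arises from $\mathcal E$ and
\[
f_u(y)=g_v(y')=1,\qquad d(y',y+s)\le r_1 .
\]
For each quadruple, take an $I$-path $(y_j)$ with head $u$ and $y_i=y$, and an $I$-path $(y_j')$ with tail $v$ and $y_i'=y'$. The points $y_0,\ldots,y_{i-1},y_i',\ldots,y_n'$, with the increments recorded in $u$ and $v$ and with $t_i$ replaced by $t_i+s$, form an $(I\cup\{i\})$-path. Its displacement is
\[
y_n'-y_0=\big((y-y_0)+(y_n'-y')\big)+s+O(1).
\]
The two differences on the right are the last entries of $u$ and $v$. Their sum is therefore within $O(1)$ of the displacement of any member of $\mathcal E$ with this head and tail. So the new path is a successor. It determines $t_i$ up to $C$ choices, and then it determines the quadruple. This proves the claim.

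Put $\lambda_0=1$ and $\lambda_{k+1}=c\lambda_k^3$, and choose $\delta$ small enough for all of $\lambda_0,\ldots,\lambda_n$. Let $w\in D^n$, and let $\sigma$ be a permutation of $\{1,\ldots,n\}$. Start with all $|\Gamma|^{n+1}$ $\emptyset$-paths, and apply the claim with $(i,s)=(\sigma(k),w_{\sigma(k)})$ for $k=1,\ldots,n$. The final set is nonempty. Tracing one of its members back gives paths with displacements $e_0,\ldots,e_n$ such that $e_k=e_{k-1}+w_{\sigma(k)}+O(1)$. Thus
\[
e_n=e_0+\Sigma(w_{\sigma(1)},\ldots,w_{\sigma(n)})+O(n).
\]
If the first path has increments $t$, then the last has increments $t+w$. So by (b),
\[
e_n=\Sigma(t+w)+O(n)=e_0+\Sigma(w)+O(n).
\]
Cancelling $e_0$ completes the proof.
\end{proof}

Lemma \ref{lem:short} allows us to sort into $n$ classes at once, at an absolute cost per letter.

\begin{lemma}\label{lem:long}
Let $n\ge2$ and $h\ge0$ be integers. A word over $\Gamma$ of length at most $p$, where $p\ge1$, with at most $n^h$ distinct letters has defect at most $C(K,n)p+O(hp+n^{h+1})$.
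\end{lemma}

\begin{proof}
Let $D$ be as in Lemma \ref{lem:short}. Suppose first that $w$ is a word over $D$ which is an interleaving of $n$ subwords $u_1,\ldots,u_n$, possibly empty. We claim that
\begin{equation}\label{eq:merge}
\Sigma(w)=\Sigma(\Sigma(u_1),\ldots,\Sigma(u_n))+O(|w|+n^2).
\end{equation}
Cut $w$ into $m=\lceil|w|/n\rceil$ blocks of length $n$, the last possibly shorter. Let $c_{ij}$ be the sum of the part of $u_i$ lying in block $j$. By Lemma \ref{lem:short} and (c), the sum of a full block $j$ is $\Sigma(c_{1j},\ldots,c_{nj})+O(n)$. For a shorter last block the same holds with error $O(n^2)$. Now add up the blocks using (b) and (c), and interchange the two sums using (d). Since $\Sigma(c_{i1},\ldots,c_{im})=\Sigma(u_i)+O(|u_i|+m)$ by (c), we obtain \eqref{eq:merge}.

If $w$ has at most $n^h$ distinct letters and $h\ge1$, divide these into $n$ classes of size at most $n^{h-1}$, and let $u_i$ be the subword of letters in class $i$. Apply \eqref{eq:merge} to $w$ and to any rearrangement of it. By (b), the defect of $w$ is at most the sum of the defects of the $u_i$, plus $O(|w|+n^2)$. A constant word has defect $0$. By induction on $h$, the defect of $w$ is $O(h|w|+n^{h+1})$.

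For general words, take a maximal $F\subset\Gamma$ such that the sets $f+D$, $f\in F$, are disjoint. Then $|F|\le C(K,n)$. For each $x\in\Gamma$ we can fix $f(x)\in F$ and $s(x),s'(x)\in D$ with $x+s'(x)=f(x)+s(x)$. Applying these maps letterwise, (b) gives
\[
\Sigma(w)+\Sigma(s'(w))=\Sigma(f(w))+\Sigma(s(w))+O(p),
\]
and the same holds for each rearrangement of $w$. The words $s(w)$ and $s'(w)$ are covered by the previous paragraph. The word $f(w)$ has defect $O(|F|p)$, as one sees by extracting its constant subwords with (a). Cancellation gives the result.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:growth}]
We show that for large $r$, every ball of radius $r$ is covered by a bounded number of balls of radius $r/2$. Let $n$ and $R$ be large integers, to be chosen, and suppose that $d(x,y)\le r$.

Put $p=\lceil r/R\rceil$. Along a shortest path in the graph, choose points $x=x_0,x_1,\ldots,x_p=y$ with $d(x_{i-1},x_i)\le3R$, allowing repetitions. The letters $w_i=x_i-x_{i-1}$ lie in a fixed ball of radius $O(R)$ about $0$, which has at most $A=K^{O(R)}$ points. Moreover $y=x+\Sigma(w)+O(p)$.

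Delete fewer than $\lceil p/(AR)\rceil$ copies of each letter, so that all multiplicities become multiples of this number. At most $p/R$ letters are deleted, so by (a) and (b) the sum changes by $O(p)$. The remaining word is a rearrangement of one of at most $(AR+1)^A$ words which do not depend on $y$. Apply Lemma \ref{lem:long} with $h=\lceil\log A/\log n\rceil$. We find that $y$ is within distance
\[
O\Big(\frac{\log K}{\log n}\Big)\,r+\frac{C(K,n)}{R}\,r+C(K,n,R)
\]
of one of at most $(AR+1)^A$ points which do not depend on $y$.

Choose $n$ so that the first term is at most $r/6$. Then choose $R$ so that the second is at most $r/6$. The third is at most $r/6$ once $r\ge r_*(K)$. Hence the maximal size $V(r)$ of a ball of radius $r$ satisfies $V(r)\le C_KV(r/2)$ for $r\ge r_*$, while $V(r_*)\le K^{r_*}$. Polynomial growth follows for $d$, and therefore for $d_0$.
\end{proof}

\subsection{Tails of the limit law}\label{sec:tails}

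\begin{lemma}\label{lem:lower}
If $L_N$ has a $K$-circulant part, then for every even $p\le N$,
\[
\sum_\pi\theta_N(\pi)\ge(cp)^p ,
\]
where the sum is over the pairings of $\{1,\ldots,2p\}$ and $c>0$ depends only on $K$.
\end{lemma}

\begin{proof}
All constants depend only on $K$. Write $p=2q$, and consider the walks $i_0,j_1,i_1,\ldots,j_q,i_q$ with $(i_{l-1},j_l)\in T$ and $(i_l,j_l)\in T$ for all $l$. If $J$ is the $N\times N$ indicator matrix of $T$, their number is $\mathbf 1^{\mathsf T}(JJ^{\mathsf T})^q\mathbf 1$. By the spectral theorem and Jensen's inequality, this is at least $N(\|J^{\mathsf T}\mathbf 1\|^2/N)^q\ge N(N/K)^{2q}$.

Let $a_l=L(i_{l-1},j_l)$ and $b_l=L(i_l,j_l)$. In $\Gamma$ we have $\alpha(i_l)+\gamma(a_l)=\alpha(i_{l-1})+\gamma(b_l)+O(1)$, and hence
\[
\alpha(i_q)+\Sigma(\gamma(a))=\alpha(i_0)+\Sigma(\gamma(b))+O(q).
\]
Defects are $O(q^2)$. So $i_0$ and the two multisets $\{a_l\}$ and $\{b_l\}$ confine $\alpha(i_q)$ to a ball of radius $O(q^2)$. By Theorem \ref{thm:growth} and the injectivity of $\alpha$, they leave at most $C^q$ choices for $i_q$.

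Each multiset can be chosen in at most $(CN/q)^q$ ways. If we classify the walks by their endpoints and their two multisets, there are thus at most $N(CN/q)^{2q}$ classes. By Cauchy--Schwarz, at least $N^{2q+1}(cq)^{2q}$ ordered pairs of walks lie in a common class. Following the first walk of a pair forwards and the second backwards gives a closed walk with $2p$ steps. Its two halves have the same multiset of labels, so it conforms to at least one pairing.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
By Lemma \ref{lem:moments}, each moment of $\mu_N$ is bounded in $N$, so the moments converge to those of $\mu$. The odd moments of $\mu$ vanish, and its even moments are
\begin{equation}\label{eq:moments}
m_{2p}=\lim_N\sum_\pi\theta_N(\pi)\le\Delta^p(2p-1)!!.
\end{equation}
Hence $\int e^{sx}\,d\mu\le e^{\Delta s^2/2}$, and the upper bound in (4) always holds.

(1)$\Rightarrow$(2). The pairings of $\{1,\ldots,2p\}$ without a triple crossing are in bijection with the noncrossing pairs of Dyck paths of length $2p$ \cite{CDDSY}. So there are at most $16^p$ of them. If (2) fails, then $m_{2p}\le(16\Delta)^p$ for all $p$, and (1) fails.

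(2)$\Rightarrow$(3) is Theorem \ref{thm:structure}.

(3)$\Rightarrow$(4). By Lemma \ref{lem:lower} and \eqref{eq:moments}, for even $p$ we have $m_{2p}\ge(cp)^p$ and $m_{4p}\le(4\Delta p)^{2p}$. The Paley--Zygmund inequality gives
\begin{equation}\label{eq:PZ}
\mu\big(|x|>\tfrac12\sqrt{cp}\big)\ge\mu\big(x^{2p}>\tfrac12m_{2p}\big)\ge\frac{m_{2p}^2}{4m_{4p}}\ge e^{-Cp}.
\end{equation}
Given $t\ge1$, take the least even $p\ge4t^2/c$.

(4)$\Rightarrow$(1) is immediate.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:periodic}]
The multiplicity is at most $2$. Suppose that $N^{-3}\sum_zn_z^2\to0$. By Lemma \ref{lem:moments}(2), $\theta_N(\pi)\to0$ whenever $\pi$ has a crossing. For noncrossing $\pi$ we argue as in \cite{KKM,VP}. Paired steps have equal or opposite increments modulo $N$. A choice of signs in which some pair has equal increments imposes a nontrivial congruence, and it accounts for at most $2N^p$ closed walks. There are $N^{p+1}$ walks in which all paired increments are opposite. Removing adjacent pairs one at a time shows that in these walks paired steps are transposes of each other, so all of them conform. Thus $m_{2p}$ is the $p$th Catalan number, and $\mu$ is the semicircle law.

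Otherwise $\sum_zn_z^2\ge\varepsilon N^3$ for some $\varepsilon>0$ and infinitely many $N$. Since $n_z\le2N$, the labels with $n_z\ge\varepsilon N/2$ then occupy at least $\varepsilon N^2/4$ cells, and there are at most $2N/\varepsilon$ of them. At least half of the cells of each such label share one value of $i-j$ modulo $N$. These cells form a circulant part over $\Z/N\Z$, so (3) of Theorem \ref{thm:main} holds.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:norm}]
For Gaussian variables the moment formula of Lemma \ref{lem:moments} is exact. By Theorem \ref{thm:structure}, Lemma \ref{lem:lower} and the argument of \eqref{eq:PZ}, for large $N$ we have
\[
e^{-Ct^2}\le\mu_N(|x|>t)\le2e^{-t^2/(2\Delta)}\qquad(1\le t\le c\sqrt N).
\]
The upper bound on the norm follows from $\mathbb P(\|M_N\|>t\sqrt N)\le N\mu_N(|x|>t)$.

For the lower bound, let $\varphi(x)=\min(1,(|x|-t)_+)$, with $t$ a small multiple of $\sqrt{\log N}$. Then $\int\varphi\,d\nu_N$ has mean at least $N^{-1/4}$. Since $n_z\le\Delta N$, the Hoffman--Wielandt inequality shows that it is a $\sqrt{\Delta/N}$-Lipschitz function of $(X_z)$. By the Gaussian Poincar\'e inequality its variance is at most $\Delta/N$. Hence it is positive with probability tending to $1$, and then $\|M_N\|>t\sqrt N$.
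\end{proof}

\begin{remark}
We do not claim that the radius $4\sqrt\Delta$ is optimal. It would be interesting to find the best constant, and to decide whether every compactly supported limit law comes from commuting left and right actions, as in Example \ref{ex:two}.
\end{remark}

\begin{remark}
The metric approximation in the Gowers--Long theorem cannot be removed in general \cite{Green}. We leave open whether $\Gamma$ in Theorem \ref{thm:structure} can always be taken to be an abelian group, and whether the single pairing $abcabc$ suffices in condition (2) of Theorem \ref{thm:main}.
\end{remark}

\end{document}
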